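# The curse of dimensionality in Set Membership prediction of time series begins at the gradient bound $\sqrt{2/n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the on-line behavior of the Nonlinear Set Membership (NSM) predictor of Milanese and Novara is investigated. The series takes values in $[0,1]$, is observed exactly, and is generated, without inputs or process noise, by an unknown autoregression of order $n$ whose gradient has Euclidean norm at most $\gamma$. We ask how many times, along the whole series, the guaranteed one-step ahead error can exceed a tolerance $\eta$. The answer has a sharp threshold at $n\gamma^2=2$, beyond the contraction threshold $n\gamma^2=1$. For each fixed value of $n\gamma^2$ below 2, the number of failures is at most $n(4/\eta)^d$, with $d$ independent of $n$. For each fixed value above 2, large $n$ and small $\eta$, every deterministic predictor can be forced to make $\eta^{-\kappa n}$ errors larger than $\eta$, with $\kappa>0$. At the threshold, the growth in $n$ is subexponential. The constant 2 originates in the Plotkin bound of coding theory. It is also shown that, for a fixed continuously differentiable system, the exponent of $1/\eta$ as $\eta\to0$ is at most $e\,n\gamma^2$, and that this order is attained when $\gamma\le1$ and $n\gamma^2$ is large.

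## 1 Introduction

Nonparametric prediction methods avoid the search for a model structure, but the amount of data they need is expected to grow exponentially with the number of regressors. This paper determines when that expectation is correct for the NSM method introduced in [1, 2].

Consider a time series generated by:

$$y^{t+1}=f_o(w^t),\qquad w^t=[y^t\ \dots\ y^{t-n+1}] \tag{1}$$

where $f_o$ is only known to have a gradient of Euclidean norm at most $\gamma$. At each time, the NSM method returns a prediction and a guaranteed error, computed from all the previous data. The results of [1] compare this error with the best one achievable from the same data. They do not say how often it can be large. We ask how many times it can exceed a given $\eta$, and how this number depends on $n$.

The relevant parameter is:

$$c\doteq n\gamma^2$$

Indeed, $\sqrt c$ bounds the sensitivity of the output to the root mean square variation of the regressor. For example, $c$ remains bounded as $n$ grows if $f_o$ is a fixed smooth function, with bounded gradient, of a few averages of the last $n$ samples with bounded weights.

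Two answers are readily available. If $c<1$, the system is a contraction and the series settles exponentially fast. For any $c$, covering the regressor space gives at most $\lceil\sqrt c/\eta\rceil^n$ failures. Covering arguments of this kind are standard for nearest neighbor and Lipschitz predictors with arbitrary regressors (see e.g. [3, 4, 5]). In Information Based Complexity, the closest result is Theorem 3.1 of [6]: integration of $\gamma_n$-Lipschitz functions on $[0,1]^n$ suffers from the curse of dimensionality if and only if $\limsup n\gamma_n^2>0$. However, the regressors in (1) are not arbitrary, since they are produced by the function to be learned. Mistake bounds along trajectories are characterized abstractly in [7] for the 0–1 loss, but this does not provide their value for (1).

We prove that, for series of the form (1) with values in $[0,1]$, **one-step ahead prediction suffers from the curse of dimensionality if and only if $\limsup n\gamma_n^2>2$.** For fixed $c<2$, the NSM predictor itself has a number of failures at most linear in $n$ and polynomial in $1/\eta$.

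The value 2 can be explained on a binary series. Two regressors followed by different outputs must then disagree in a fraction at least $1/c$ of their entries. Binary codes with a fixed relative distance above $1/2$ have bounded size, by the Plotkin bound [8], while below $1/2$ they can be exponentially large. The main difficulty is to obtain an upper bound for real valued series, where all scales interact and each sample is constrained only by its past.

Some known ideas are used. The covering recursion of Lemma 1 is customary for exponential attractors [9]. Lemma 2 gives up a little entropy in exchange for small covariance, in the spirit of [10]. The lower bound superposes a hierarchy of robust positioning sequences, whose single-scale version is studied in [11, 12]. The bound for a fixed system applies the singular value method of [13, 14].

The remaining sections are arranged as follows. Section 2 formulates the problem. Section 3 gives the upper bounds, below and at the threshold. Section 4 gives the lower bound and the characterization of the curse. Section 5 shows that the curse is transient for each fixed smooth system.

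## 2 On-line Set Membership prediction and number of failures

The function class is that of [1]. Measurements are taken to be exact, and measurement noise is discussed in Remark 2.

**Prior assumptions on $f_o$:**

$$f_o\in K\doteq\{f\in C^1(\Re^n):\ \|f'(w)\|\le\gamma,\ \forall w\}$$

where $\|\cdot\|$ is the Euclidean norm and $\gamma>0$. ■

**Definition 1** *A series $y^{2-n},\dots,y^{T+1}$ is admissible if its values are in $[0,1]$ and it satisfies (1) for $t=1,\dots,T$ and some $f_o\in K$.* ■

The interval $[0,1]$ is only a choice of units, which does not affect $\gamma$. Let $\rho(s,t)\doteq\|w^s-w^t\|/\sqrt n\le1$. Every admissible series satisfies:

$$|y^{s+1}-y^{t+1}|^2\le c\,\rho^2(s,t),\qquad 1\le s,t\le T \tag{2}$$

At time $t\ge2$, the NSM prediction of $y^{t+1}$ is the midpoint of the bounds:

$$\overline f^{\,t}\doteq\min_{1\le s<t}\left(y^{s+1}+\gamma\|w^t-w^s\|\right),\qquad \underline f^{\,t}\doteq\max_{1\le s<t}\left(y^{s+1}-\gamma\|w^t-w^s\|\right)$$

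Its guaranteed error is $R^t\doteq\frac12(\overline f^{\,t}-\underline f^{\,t})$. We set $R^1\doteq\infty$.

**Definition 2** *Let $0<\eta\le1$.*

*i) $M_{NSM}(n,\gamma,\eta)$ is the supremum, over admissible series of all lengths, of the number of times $t\le T$ with $R^t>\eta$.*

*ii) $M(n,\gamma,\eta)$ is the infimum, over deterministic algorithms computing $\widehat y^{t+1}$ from $y^{2-n},\dots,y^t$, of the supremum over the same series of the number of times $t\le T$ with $|\widehat y^{t+1}-y^{t+1}|>\eta$.* ■

**Definition 3** *A sequence of gradient bounds $\gamma_n$ suffers from the curse of dimensionality if, for some $\eta\in(0,1]$ and $a>0$, $M(n,\gamma_n,\eta)\ge e^{an}$ for infinitely many $n$.* ■

Let $N(r)$ be the least integer such that, for every admissible series, $\{1,\dots,T\}$ can be covered by $N(r)$ sets of $\rho$-diameter at most $r$. Since $R^t\le\sqrt c\min_{s<t}\rho(s,t)$, only the first time in each set can have $R^t>\sqrt c\,r$. Therefore:

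$$M\le M_{NSM}\le N(\eta/\sqrt c)\le\lceil\sqrt c/\eta\rceil^n \tag{3}$$

## 3 Upper bounds on the number of failures

In this section $c\le3$, $\tau\doteq2^{-10}$, and $\ell\doteq Ln$ with $L$ a positive integer. The bounds are obtained by counting portions of the series that start close together and are still distinguishable $\ell$ steps later.

For real sequences $x=(x_k)_{-n<k\le\ell}$ and $x'=(x'_k)_{-n<k\le\ell}$, let:

$$z_k\doteq x_k-x'_k,\qquad D_k\doteq\frac1n\sum_{j=0}^{n-1}z_{k-j}^2$$

**Definition 4** *A nonempty finite set $S$ of such sequences is a bundle if every pair in $S$ satisfies:*

$$z_k^2\le1\quad(-n<k\le0),\qquad z_{k+1}^2\le cD_k\quad(0\le k<\ell)$$

*It is separated if $D_\ell\ge\tau$ for every pair of distinct elements.* ■

These properties are preserved by passing to a nonempty subset or increasing $c$. In a bundle:

$$D_0\le1,\qquad D_{k+1}\le(1+3/n)D_k \tag{4}$$

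**Lemma 1** *If every separated bundle has at most $Q$ elements, where $Q\ge2$, then:*

$$M_{NSM}\le n\,(4/\eta)^{\log_2(Q(L+2))}$$

**Proof.** Consider an admissible series and a set $I$ of times of diameter at most $r$. Among the times $t\in I$ with $t+n+\ell\le T$, choose a maximal subset $I_0$ whose shifts $t+n+\ell$ have pairwise distances at least $r/4$.

By (2), $\rho^2$ grows at most by a factor $1+3/n$ when both its arguments are increased by one. Hence, for $s,t\in I_0$ and $1\le j\le n$:

$$|y^{s+j}-y^{t+j}|^2\le3e^3r^2<64r^2$$

If $I_0$ is nonempty, the sequences $x_k=y^{t+n+k}/(8r)$, $t\in I_0$, thus form a separated bundle. So $|I_0|\le Q$ and, by maximality, $(I+n+\ell)\cap[1,T]$ is covered by $Q$ sets of diameter at most $r/2$.

Covering the first $n+\ell$ times individually gives $N(r/2)\le QN(r)+n+\ell$. Since $N(1)=1$, we get $N(2^{-j})\le(L+2)nQ^j$. The claim follows from (3) and $\sqrt c\le2$, taking $j=\lceil\log_2(2/\eta)\rceil$. ■

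Given a probability $\mu$ on a bundle, let $x,x'$ be independent with law $\mu$, and define:

$$u_k\doteq x_k-\mathrm Ex_k,\qquad v_k\doteq\mathrm Ez_k^2,\qquad V_k\doteq\mathrm ED_k,\qquad \overline v_k\doteq\max(1,v_{1-n},\dots,v_k)$$

Thus $V_k$ is the average of $v_{k-n+1},\dots,v_k$. The bundle property gives $v_{k+1}\le cV_k$. The next lemma gains a factor 2, at an entropy cost independent of $n$.

**Lemma 2** *Let $S$ be a bundle, $0<\xi\le1$ and $\Lambda\doteq10^4L^2\xi^{-3}$. There is a probability $\mu$ on $S$ with the following properties.*

*i) If $\mu(Z)\ge1/2$, then $\ln|S|\le\ln|Z|+\Lambda$. In particular, if $S$ is separated and $V_\ell\le\tau/2$, then $\ln|S|\le\Lambda$.*

*ii) For $0\le k\le\ell$, $\ \mathrm E(D_k-V_k)_+^2\le(\xi\overline v_k)^2$, where $(\cdot)_+$ is the positive part.*

*iii) For $0\le k<\ell$:*

$$\sqrt{2v_{k+1}^2+2\,\mathrm{Var}(u_{k+1}^2)}\le\sqrt{cV_kv_{k+1}}+3\xi\overline v_k \tag{5}$$

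$$v_{k+1}\le\frac c2V_k+5\xi\overline v_k \tag{6}$$

**Proof.** Let $\theta\doteq\xi/10$ and let $G$ be the set of multiples of $\lceil\theta n\rceil$ in $[0,\ell]$, so that $|G|\le11L/\xi$. Choose $\mu$ maximizing:

$$\Phi(\mu)\doteq H(\mu)-\theta^{-2}\sum_{g\in G}\ln\left(1+V_g(\mu)\right)$$

where $H(\mu)=-\sum_x\mu(x)\ln\mu(x)$. The maximizer has full support, because $-p\ln p$ has infinite slope at $0$ and the other terms are smooth.

i) By (4), $V_g\le e^{3L}$ for any probability, and so $\ln(1+V_g)\le4L$. Comparison with the uniform probability gives:

$$H(\mu)\ge\ln|S|-4400L^2\xi^{-3}$$

If $\mu(Z)\ge1/2$, then $H(\mu)\le\ln2+\frac12\ln|Z|+\frac12\ln|S|$, and the first claim follows.

If $S$ is separated, then $V_\ell\ge\tau(1-\sum_x\mu(x)^2)$. Thus $V_\ell\le\tau/2$ implies that some singleton has probability at least $1/2$, which gives the second claim.

ii) For $g\in G$, let $X\doteq n^{-1/2}[u_g\ \dots\ u_{g-n+1}]$, with covariance matrix $\Sigma$. Then $D_g=\|X-X'\|^2$ and $\mathrm{tr}\,\Sigma=V_g/2$. For a function $h$ on $S$ with $\mathrm Eh=0$ and small $s$, the probability $\mu_s=(1+sh)\mu$ satisfies:

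$$V_g(\mu_s)=V_g+2s\,\mathrm E[h\|X\|^2]-2s^2\|\mathrm E[hX]\|^2$$

At $s=0$, the second derivative of $H(\mu_s)$ is $-\mathrm Eh^2$. That of $-\ln(1+V_g(\mu_s))$ is the left side of (7) below, which is nonnegative for every $g$. Since $\mu$ is a maximizer, for each $g\in G$:

$$\frac{4\|\mathrm E[hX]\|^2}{1+V_g}+\frac{4\left(\mathrm E[h\|X\|^2]\right)^2}{(1+V_g)^2}\le\theta^2\,\mathrm Eh^2 \tag{7}$$

Take first $h=a\cdot X$, with $a$ a leading unit eigenvector of $\Sigma$, and then $h=\|X\|^2-\mathrm E\|X\|^2$. We obtain:

$$\lambda_{\max}(\Sigma)\le\frac{\theta^2}4(1+V_g),\qquad\mathrm{Var}(\|X\|^2)\le\frac{\theta^2}4(1+V_g)^2$$

The variables $\|X\|^2$, $\|X'\|^2$ and $X\cdot X'$ are uncorrelated, and so:

$$\mathrm{Var}(D_g)=2\,\mathrm{Var}(\|X\|^2)+4\,\mathrm{tr}\,\Sigma^2\le\theta^2(1+V_g)^2$$

For general $k$, let $g$ be the largest element of $G$ not exceeding $k$. Since $k-g<\theta n$, (4) gives $D_k\le e^{3\theta}D_g\le(1+5\theta)D_g$. Moreover $V_g\le\overline v_k$ and $V_g-V_k\le\theta\overline v_k$. Hence:

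$$(D_k-V_k)_+\le2|D_g-V_g|+6\theta\overline v_k$$

The right side has $L_2$ norm at most $10\theta\overline v_k=\xi\overline v_k$.

iii) Let $A^2\doteq\mathrm Ez_{k+1}^4$, with $A\ge0$. Expanding the fourth power gives:

$$A^2=2\,\mathrm Eu_{k+1}^4+6(\mathrm Eu_{k+1}^2)^2=2v_{k+1}^2+2\,\mathrm{Var}(u_{k+1}^2)$$

By the bundle property, ii) and the Cauchy–Schwarz inequality:

$$A^2\le c\,\mathrm E[z_{k+1}^2D_k]\le cV_kv_{k+1}+3\xi\overline v_kA$$

Solving for $A$ gives (5). Finally, (6) follows from (5), using $A\ge\sqrt2\,v_{k+1}$ and $\sqrt{cV_kv_{k+1}}\le(\frac c2V_k+v_{k+1})/\sqrt2$. ■

For $c<2$, inequality (6) produces decay. For $c=2$ it does not, and a further argument is needed. Without decay, (5) forces the samples to be almost two-valued. Fixing a small fraction of these values, as in the shortening of a code, then leaves too little distance for two sequences to take different values later.

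**Theorem 1**

*i) There is an absolute constant $C$ such that, if $c<2$, then for all $n\ge1$ and $0<\eta\le1$:*

$$M_{NSM}\le n\,(4/\eta)^{d},\qquad d=C(2-c)^{-5}$$

*ii) For every $\zeta>0$ there are $c_\zeta>2$ and $d_\zeta<\infty$ such that, if $c\le c_\zeta$, then for all $n\ge1$ and $0<\eta\le1$:*

$$M_{NSM}\le n\,(4/\eta)^{\zeta n+d_\zeta}$$

**Proof of i).** Let $\alpha\doteq1-c/2$, $\xi\doteq\alpha\tau/20$ and $L\doteq\lceil9/\alpha\rceil$. Apply Lemma 2 to a separated bundle. By induction, (6) gives $\overline v_k=1$ and:

$$v_{k+1}-\tau/4\le(1-\alpha)(V_k-\tau/4)$$

A second induction gives $v_k\le\tau/4+(1-\alpha)^{\lceil k/n\rceil}$. Thus $V_\ell\le\tau/4+e^{-9}\le\tau/2$, and the bundle has at most $e^\Lambda$ elements. Since $\Lambda=O(\alpha^{-5})$, Lemma 1 proves the claim.

**Proof of ii).** Fix an integer $q\ge\max(2,2/\zeta)$. For $n<q$, (3) gives $M_{NSM}\le(4/\eta)^q$, so suppose $n\ge q$.

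Let $L$ be a large even integer, $\xi\doteq L^{-2}$, and consider bundles with $c=2+2\xi$. We write $o(1)$ for a quantity bounded in absolute value by a function of $L$ and $q$ only, which tends to zero as $L\to\infty$. We shall prove that, for $L$ large enough depending only on $q$, every separated bundle $S$ satisfies:

$$\ln|S|\le2\Lambda+(2n/q+1)\ln2 \tag{8}$$

Lemma 1 then gives the claim, with $c_\zeta=2+2\xi$. Let $\mu$ be given by Lemma 2.

*Step 1: small distances remain small.* As long as $\overline v_k\le2$, (6) gives:

$$v_{k+1}\le V_k+12\xi \tag{9}$$

Each term of the sequence $\psi_k\doteq1+24\xi(k+n)/n$ exceeds the average of the previous $n$ terms by at least $12\xi$. Also, $1\le\psi_k\le2$ for $-n<k\le\ell$ when $L\ge26$. By induction, $v_k\le\psi_k\le2$, and (9) holds for all $0\le k<\ell$.

Define $U_k\doteq n^{-2}\sum_{j=0}^{n-1}(n-j)v_{k-j}$. Then:

$$U_{k+1}-U_k=\frac{v_{k+1}-V_k}n,\qquad\frac{V_k^2}4\le U_k\le V_k \tag{10}$$

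The lower bound follows from $n^2V_k^2\le2\sum_{0\le j\le i<n}v_{k-j}v_{k-i}$ and $v_{k-i}\le2$.

By (9) and (10), $V_\ell^2\le4V_k+48/L$ for every $0\le k\le\ell$. Set $\tau_0\doteq\tau^2/32$. For large $L$, Lemma 2 i) yields:

$$V_k<\tau_0\ \text{ for some }0\le k\le\ell\quad\Longrightarrow\quad\ln|S|\le\Lambda \tag{11}$$

This step applies to every separated bundle. To prove (8), we may now assume $V_k\ge\tau_0$ for all $k$.

*Step 2: the samples are almost two-valued on some interval.* The numbers $V_{k-1}+12\xi-v_k$, $1\le k\le\ell$, are nonnegative. By (10), their sum is $n(U_0-U_\ell)+12n/L\le2n$. On some interval $I=\{k_0+1,\dots,k_0+2n\}\subseteq[1,\ell]$ their sum is therefore at most $4n/L$, so that:

$$\frac1n\sum_{k\in I}|V_{k-1}-v_k|=o(1) \tag{12}$$

Squaring (5) gives:

$$\mathrm{Var}(u_k^2)\le2|V_{k-1}-v_k|+o(1)$$

For $k\in I$, let $a_k\doteq\sqrt{V_{k-1}/2}\le1$ and write:

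$$u_k=a_k\sigma_k+\Delta_k$$

where $\sigma_k=1$ if $u_k\ge0$ and $\sigma_k=-1$ otherwise. Since $\Delta_k^2=(|u_k|-a_k)^2\le|u_k^2-a_k^2|$, we have:

$$\mathrm E\Delta_k^2\le\sqrt{\mathrm{Var}(u_k^2)}+\tfrac12|V_{k-1}-v_k|$$

By (12) and the Cauchy–Schwarz inequality, $\frac1n\sum_{k\in I}\mathrm E\Delta_k^2=o(1)$. Markov's inequality then provides a set $Z$, with $\mu(Z)\ge1/2$, such that:

$$\frac1n\sum_{k\in I}\Delta_k(x)^2=o(1)\quad\text{uniformly for }x\in Z \tag{13}$$

*Step 3: shortening.* Partition $Z$ according to the signs $\sigma_k$ at the multiples of $q$ in $I$, and let $S^*$ be a largest class. By Lemma 2 i):

$$\ln|S|\le\ln|S^*|+\Lambda+(2n/q+1)\ln2 \tag{14}$$

Apply Lemma 2 to the separated bundle $S^*$, with the same $\xi$, and mark the resulting probabilities and expectations with a star. The quantities $a_k,\sigma_k,\Delta_k$ remain those of Step 2, and primes denote their values at $x'$. Thus:

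$$z_j=a_j(\sigma_j-\sigma'_j)+\Delta_j-\Delta'_j,\qquad j\in I$$

Let $p_j\doteq\mathrm P^*(\sigma_j\ne\sigma'_j)$. By (13), for $k_0+n\le k\le k_0+2n$:

$$V_k^*=\frac1n\sum_{j=k-n+1}^k4a_j^2p_j+o(1) \tag{15}$$

Here $p_j\le1/2$, since the two signs are independent and identically distributed. Moreover $p_j=0$ at the multiples of $q$, and the sum contains at least $\lfloor n/q\rfloor\ge n/(2q)$ of these.

Let $\nu\doteq\tau_0/(2q)$. From $2a_j^2=V_{j-1}\ge\tau_0$ and (12), we get $V_k^*\le V_k-\nu+o(1)$. For large $L$, it follows that:

$$cV_k^*\le4a_{k+1}^2-\nu,\qquad k_0+n\le k<k_0+2n \tag{16}$$

*Step 4: collapse.* Let $k$ be as in (16). If a pair in $S^*$ has $\sigma_{k+1}\ne\sigma'_{k+1}$, then:

$$4a_{k+1}^2-4|\Delta_{k+1}-\Delta'_{k+1}|\le z_{k+1}^2\le cV_k^*+3(D_k-V_k^*)_+$$

By (16), such a pair satisfies $\nu\le4|\Delta_{k+1}-\Delta'_{k+1}|+3(D_k-V_k^*)_+$. Take expectations, using Lemma 2 ii) and the bound $\overline v_k^{\,*}\le2$ from Step 1:

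$$\nu\,p_{k+1}\le8\,\mathrm E^*|\Delta_{k+1}|+6\xi$$

By (13), the average of these $p_{k+1}$ is $o(1)$. Hence (15) gives $V^*_{k_0+2n}=o(1)<\tau_0$ for large $L$. Applying (11) to $S^*$, we obtain $\ln|S^*|\le\Lambda$. Together with (14), this proves (8). ■

## 4 Lower bound and threshold

For $c>2$, an unpredictable series is obtained by placing a code at each scale. Fix $c_0>2$ and let:

$$\lambda\doteq\frac16\left(1-\frac2{c_0}\right),\qquad\text{so that}\qquad\frac{c_0}2(1-2\lambda)^3>1 \tag{17}$$

By Bertrand's postulate, there is a prime $P$ with $e^{\lambda^2n}\le P\le4e^{\lambda^2n}$. For $n\ge n_0(c_0)$, it satisfies:

$$P>\max(n,2),\qquad2e\,n^2Pe^{-2\lambda^2n}\le1 \tag{18}$$

We use the Lovász local lemma [15] in the following form. Suppose that each of finitely many events has probability at most $p$ and is independent of the family of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of the events occurs.

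**Lemma 3** *Assume (18). For every $i\ge0$ there is a sequence $b_i^t\in\{0,1\}$, $t\in\mathbb Z$, of period $P^{i+1}$, with the following property. If $t-s$ is divisible by $P^i$ but not by $P^{i+1}$, then $b_i^{s-j}\ne b_i^{t-j}$ for at least $(\frac12-\lambda)n$ indices $j\in\{0,\dots,n-1\}$.*

**Proof.** Assign independent fair bits to the residues modulo $P^{i+1}$, and fix a pair $s,t$ as in the statement. The graph joining each residue $x$ to $x+t-s$ is a disjoint union of cycles of length $P>n$. The $n$ distinct edges $\{s-j,t-j\}$ therefore form a forest, and the indicators of disagreement along them are independent fair bits. By Hoeffding's inequality, the pair violates the property with probability at most $e^{-2\lambda^2n}$.

This event involves at most $2n$ bits. Each bit is involved in the events of at most $n(P-1)$ unordered pairs of residues. The local lemma thus applies with $D+1\le2n^2P$. ■

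**Theorem 2** *Let $c_0>2$, let $\lambda$ be given by (17), and let $\kappa\doteq\lambda^2/(2\ln(1/\lambda))$. If $c\ge c_0$, $n\ge n_0(c_0)$ and $0<\eta\le\lambda^4$, then:*

$$M(n,\gamma,\eta)\ge\eta^{-\kappa n}$$

**Proof.** Let $J\doteq\lfloor\ln\eta/\ln\lambda\rfloor-1$ and $T\doteq P^J$. Since $J\ge\ln\eta/(2\ln\lambda)$, we have $T\ge\eta^{-\kappa n}$. For arbitrary bits $\beta^t$, consider:

$$y^t=(1-\lambda)\left(\sum_{i=0}^{J-1}\lambda^ib_i^t+\lambda^J\beta^t\right)\in[0,1],\qquad2-n\le t\le T+1 \tag{19}$$

We first show that all these series are admissible. Let $1\le s<t\le T$, and let $P^i$ be the largest power of $P$ dividing $t-s$, so that $i<J$. The levels below $i$ cancel in every difference $y^{s+j}-y^{t+j}$. Hence $|y^{s+1}-y^{t+1}|\le\lambda^i$.

Wherever the bits of level $i$ disagree, the samples differ by at least $(1-\lambda)\lambda^i-\lambda^{i+1}=(1-2\lambda)\lambda^i$. By Lemma 3 and (17):

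$$\gamma^2\|w^s-w^t\|^2\ge c_0\left(\tfrac12-\lambda\right)(1-2\lambda)^2\lambda^{2i}>\lambda^{2i}\ge|y^{s+1}-y^{t+1}|^2 \tag{20}$$

The regressors are thus distinct, and the finite map $w^t\mapsto y^{t+1}$ is Lipschitz with a constant $\gamma'<\gamma$. Extend it by $\min_t(y^{t+1}+\gamma'\|w-w^t\|)$ and mollify. The result is smooth, has gradient norm at most $\gamma'$, and has arbitrarily small interpolation errors. These errors are removed by adding small multiples of fixed smooth bumps with disjoint supports, which gives an interpolant in $K$.

Now fix an algorithm, and set $\beta^t=0$ for $t\le1$. Once $\widehat y^{t+1}$ is computed, both values of $\beta^{t+1}$ remain available. One of them gives an error of at least $(1-\lambda)\lambda^J/2>\lambda^{J+1}\ge\eta$. Choosing it for $t=1,\dots,T$ produces $T$ failures. ■

**Corollary 1** *A sequence $\gamma_n$ suffers from the curse of dimensionality if and only if:*

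$$\limsup_{n\to\infty}n\gamma_n^2>2$$

*The same criterion holds with $M_{NSM}$ in place of $M$.*

**Proof.** If the upper limit exceeds 2, Theorem 2 applies for infinitely many $n$ with the same $c_0$. Otherwise, for every $\zeta>0$, Theorem 1 ii) applies for all large $n$. Then $\ln M_{NSM}=o(n)$ for each fixed $\eta$. Both claims follow from $M\le M_{NSM}$. ■

**Remark 1** The range $1<c<2$ differs from the contractive one. If $c<1$, (2) shows that $\rho(s,t)\le c^{j/2}$ for $s,t>jn$, and so:

$$M_{NSM}\le1+n\left\lceil\frac{2\ln(1/\eta)}{\ln(1/c)}\right\rceil$$

If $c>1$, let $h\doteq4\eta(\sqrt c+1)/(\sqrt c-1)$. For arbitrary bits, the ramps $y^t=(t+n-2)h+3\eta\beta^t$ satisfy (2) strictly for $s\ne t$. The argument of Theorem 2 then gives $M\ge\lfloor1/h\rfloor-n$. The dependence on $1/\eta$ is therefore at most logarithmic for $c<1$, polynomial with degree bounded independently of $n$ for $1<c<2$, and polynomial with degree of order $n$ for $c>2$.

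**Remark 2** The upper bounds extend to measurement noise with $|\widetilde y^t-y^t|\le\varepsilon$ and $\|\widetilde w^t-w^t\|\le\delta$. In this case the two NSM bounds are computed from the noisy data and each is widened by $\varepsilon+\gamma\delta$. By Theorem 2 of [1], the worst case error of their midpoint is at most half their difference plus $\gamma\delta$. This is at most:

$$\varepsilon+4\gamma\delta+\sqrt c\,\min_{s<t}\rho(s,t)$$

where $\rho$ refers to the noise free series. The proof of Theorem 1 bounds $N$, so it also bounds the number of times the guaranteed error exceeds $\varepsilon+4\gamma\delta+\eta$.

**Remark 3** Randomization does not move the threshold. If the bits $\beta^t$ in (19) are independent and fair, every randomized predictor has at least $T/2$ failures in expectation.

## 5 Does the curse persist for a fixed system?

The system constructed in Theorem 2 depends on $\eta$. Consider instead one infinite series with values in $[0,1]$, generated by one $f_o\in K$. Let $m(\eta)$ be the number of times with $R^t>\eta$, and define:

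$$d_o\doteq\limsup_{\eta\to0}\frac{\ln m(\eta)}{\ln(1/\eta)}$$

By (3), $d_o\le n$. The next result shows that, for $\gamma\le1$ and large $c$, the largest possible $d_o$ has order $c$, however large $n$ is.

**Theorem 3**

*i) For every such series, $d_o\le n\ln(1+e\gamma^2)\le e\,c$.*

*ii) If $\gamma\le1$, there is such a series, generated by a linear $f_o\in K$, with $d_o\ge c/4-3/2$.*

**Proof of i).** Let $F(w)\doteq[f_o(w)\ w_1\ \dots\ w_{n-1}]$, $\vartheta\doteq e^{-1/n}$ and $\Gamma\doteq\sqrt{1+e\gamma^2}$. We work in the Hilbert norm $|z|_\vartheta^2\doteq\sum_{j=1}^n\vartheta^{j-1}z_j^2$. With $a=f_o'(w)$:

$$|F'(w)z|_\vartheta^2\le\vartheta|z|_\vartheta^2+(a\cdot z)^2,\qquad(a\cdot z)^2\le\vartheta e\gamma^2|z|_\vartheta^2$$

Thus $\vartheta^{-1/2}F'(w)$ has norm at most $\Gamma$ and is nonexpansive on the subspace $a\cdot z=0$. All its singular values but the first are at most 1, and all its exterior powers have norm at most $\Gamma$. By the chain rule, the singular values of $\vartheta^{-p/2}(F^p)'(w)$ that exceed 1 have product at most $\Gamma^p$.

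It follows that the image under $(F^p)'(w)$ of a ball of radius $r$ is covered by at most $Q\doteq(5\sqrt n)^n\Gamma^p$ cubes of diameter $\vartheta^{p/2}r/2$.

Fix $p$. Since $(F^p)'$ is uniformly continuous on $[0,1]^n$, for all small $r$ the linearization error on any subset of $[0,1]^n$ of diameter at most $r$ is at most $\vartheta^{p/2}r/4$. Let $N_o(r)$ be the least number of sets of diameter at most $r$ covering the orbit $O=\{w^t:t\ge1\}$. From $O=\{w^1,\dots,w^p\}\cup F^p(O)$ we obtain, for all small $r$:

$$N_o(\vartheta^{p/2}r)\le QN_o(r)+p$$

Iterating this inequality and arguing as for (3) gives $d_o\le(2n/p)\ln Q$. The claim follows as $p\to\infty$.

**Proof of ii).** We may assume $c>6$. Let:

$$k\doteq\lfloor\gamma^{-2}\rfloor+1\le2\gamma^{-2},\qquad h\doteq\lfloor n/k\rfloor,\qquad d\doteq\lfloor(h-1)/2\rfloor$$

Then $d\ge\max(1,\,c/4-3/2)$. The recursion $y^{t+1}=\frac1k\sum_{j=1}^ky^{t+1-jh}$ has gradient norm $k^{-1/2}<\gamma$. Its characteristic roots include all the $h$-th roots of unity, hence the root 1 and $d$ nonreal conjugate pairs.

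Move these pairs slightly along the unit circle, to arguments $\pm\omega_1,\dots,\pm\omega_d$, leaving the other roots fixed. The new recursion has gradient norm $\gamma'<\gamma$ and admits the solution:

$$y^t=\frac12+\frac1{2d}\sum_{l=1}^d\cos(\omega_lt)\in[0,1]$$

By the Borel–Cantelli lemma, almost every choice of the frequencies has the following property. For each $0<d'<d$ there is $B>0$ such that $\max_l|e^{\mathrm i\omega_lj}-1|\ge Bj^{-1/d'}$ for all $j\ge1$. Fix such a choice.

The vector $w^t-w^s$ is the image of $(e^{\pm\mathrm i\omega_lt}-e^{\pm\mathrm i\omega_ls})_l/(4d)$ under an $n\times2d$ Vandermonde matrix of full column rank. Therefore, for some $B'>0$:

$$R^t\ge(\gamma-\gamma')\min_{s<t}\|w^t-w^s\|\ge B't^{-1/d'}$$

Thus $d_o\ge d'$ for every $d'<d$. ■

**Remark 4** The covering estimate in i) requires continuous differentiability. Take $c=c_0>2$, and use infinitely many levels in (19), omitting the free bits. By (20), the resulting series is generated by a $\gamma$-Lipschitz function, and its first $P^J$ regressors have pairwise $\rho$-distances at least $\lambda^{J-1}/\sqrt c$ for every $J$. Its orbit has box dimension at least $2\kappa n$. By contrast, every orbit in $[0,1]^n$ of a $C^1$ system with the same gradient bound has upper box dimension at most $e\,c$.

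## 6 Conclusions

For bounded series without inputs or process noise, the curse of dimensionality in one-step ahead prediction is governed by $n\gamma^2$, with threshold 2. Whenever some algorithm avoids the curse, the NSM predictor avoids it too, and its guaranteed error certifies the accuracy on line. Above the threshold, an admissible series can remain unpredictable for an exponentially long time, although each fixed smooth system eventually shows an exponent of at most $e\,n\gamma^2$.

The results concern orders of growth. The constant $C$ produced by the proof of Theorem 1 is far too large for numerical use, and the power $(2-c)^{-5}$ is not claimed to be optimal. At $c=2$ the growth in $n$ has been shown to be subexponential, and whether it is polynomial remains open.
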